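# Exact Unit Selection without Local Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit selection searches for the objects whose causal behavior scores best. It reduces to Reverse-MAP, which can be solved by compiling a marginally deterministic arithmetic circuit. The success of this method has been credited to local structure, such as 0/1 parameters. We ask what happens when a small random perturbation removes that structure. We consider structured circuits of bounded width with one outcome variable, and polytree causal models with an arbitrary benefit function. In both settings, every marginally deterministic circuit is almost surely exponential. Nevertheless, we find the exact optimal unit, and certify it, in smoothed polynomial time at any constrained treewidth. Both problems are NP-hard when 0/1 parameters are retained. The usual argument for such a result, which applies an approximation scheme to an isolated optimum, fails here because exponentially many units can remain exponentially close to optimal. We instead approximate the regret of units at successively finer scales.

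## Introduction

A causal query may concern what is observed, what an action would bring about, or how the same individual would respond to different actions (Pearl 2000). The *unit selection problem* of Li and Pearl (2019) turns such queries into an objective function. Its goal is to find the instantiation $\mathbf u$ of some *unit variables* $\mathbf U$ with the highest score.

Huang and Darwiche (2023) reduced this problem, for a fully specified structural causal model (SCM), to *Reverse-MAP* (R-MAP). Their elimination algorithm is exponential in the constrained treewidth, which can be linear in the size of a polytree (Park and Darwiche 2004). Huang and Darwiche (2024) then solved R-MAP in linear time on $\mathbf U$-deterministic arithmetic circuits (ACs), and attributed the resulting speedups to local structure. This raises a question: *without local structure, must exact unit selection pay for the constrained treewidth?*

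We show that $\mathbf U$-deterministic circuits must, but that a different exact algorithm need not. We work in the framework of smoothed analysis (Spielman and Teng 2004), where an adversary chooses the model and its parameters are then slightly perturbed.

The closest earlier results concern MAP and credal networks. Both admit approximation schemes at bounded treewidth and cardinalities (de Campos 2011; Mauá, de Campos, and Zaffalon 2012). Exact credal inference is polynomial on binary polytrees (Fagiuoli and Zaffalon 1998) and NP-hard on ternary ones (Mauá et al. 2013). Beier and Vöcking (2006) showed how perturbation turns approximate algorithms into exact ones, by opening an inverse-polynomial gap between the two best solutions. R-MAP offers no such gap. It conditions on the unit, so the priors of root unit variables cancel, along with any noise placed on them. Our algorithm works even when the gap is exponentially small. To our knowledge, it gives the first smoothed polynomial bound for R-MAP or unit selection.

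We first review R-MAP and state our main result, and then explain why existing methods do not yield it. We next present the algorithm, with a condition that makes it efficient. The last two technical sections establish this condition for circuits and for polytrees.

## Unit Selection and Reverse-MAP

Let $\mathbf U,\mathbf E_1,\mathbf E_2$ be disjoint sets of variables. R-MAP maximizes the *score*

$$L(\mathbf u)=\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)=p(\mathbf u)/q(\mathbf u),$$

where $p$ and $q$ are the values of an AC at inputs $\mathbf u\mathbf e_1\mathbf e_2$ and $\mathbf u\mathbf e_2$. We assume $q>0$. We write $\mathbf u^*$ for an optimal unit and use a star for any quantity evaluated at it. The *regret* of a unit is $r(\mathbf u)=L^*-L(\mathbf u)$.

For a binary treatment $X$ and a binary outcome $Y$, a *benefit function* assigns a payoff to each of the four values of $(Y_x,Y_{x'})$. It scores $\mathbf u$ by the expected payoff given $\mathbf u$. We fix rational payoffs, not all equal, and rescale them to $[0,1]$. The *objective model* of Huang and Darwiche (2023) expresses this score, up to scaling, as an R-MAP score with $|\mathbf E_1|=8$.

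## Structured Arithmetic Circuits

We use the following form of structured decomposability (Pipatsrisawat and Darwiche 2008).

**Definition 1.** A *structured AC of width $D$* is given by a tree with $n$ nodes, each of degree at most $D$. Each variable is attached to its own leaf. Each edge and each variable has between $2$ and $D$ states. Each node has a table with entries in $[0,1]$, indexed by the states of its edges and of its variable, if any. The value at an input is the product of the tables, summed over all edge states and all variable states compatible with the input.

Summing from the leaves inward gives a decomposable and smooth AC. Every network of bounded treewidth and cardinalities compiles to this form through a jointree. We treat $D$ as a constant.

Removing an edge leaves two *sides* and splits a unit as $\mathbf u=(\mathbf v,\mathbf z)$. Summing out a side gives a vector indexed by the states of that edge. The *message* of $\mathbf v$ is the pair of these vectors under $\mathbf e_1\mathbf e_2$ and under $\mathbf e_2$. For fixed $\mathbf z$, both $p$ and $q$ are linear in this message.

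We consider two ways of removing local structure. In each, $\phi\ge1$ limits how concentrated the parameters may be.

**Random Circuits.** The tree, $\mathbf U$ and $\mathbf e_2$ are arbitrary, and $\mathbf e_1$ is a value of one variable $Y$. The table entries are independent, with arbitrary densities bounded by $\phi$. For example, each may be uniform on an adversarially chosen interval of length $1/\phi$.

**Random Polytrees.** After the edges into $X$ are deleted, $Y$ and its ancestors form a polytree that contains $X$ and $\mathbf U$. Unit variables are roots. Each variable has between $2$ and $D$ states and at most $D$ parents. Each variable outside $\mathbf U\cup\{X\}$ has an independent exogenous parent that selects its *response function*, a function from the states of its other parents to its own states (Balke and Pearl 1994). The parameters are the distributions over all response functions. They are drawn independently, with densities bounded by $\phi$ on their simplices, where one coordinate is dropped to define volume. The score is the benefit function.

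Such a polytree yields a structured AC of constant width. Each edge carries the values of a variable in the two worlds $x$ and $x'$. A new binary leaf below $Y$ is true with probability equal to the payoff, and serves as $\mathbf e_1$. Giving every unit weight one makes $q=1$ and $p=L$.

We count arithmetic operations and comparisons on real numbers. Our main result is the following.

**Theorem 1.** *There is a deterministic algorithm for R-MAP on structured ACs that never returns a suboptimal unit. On random circuits and on random polytrees, for every $\delta\in(0,1)$, it halts within $\mathrm{poly}(n,\phi,1/\delta)$ operations with probability at least $1-\delta$.*

## Limits of Existing Methods

**Compilation.** A decomposable and smooth AC with nonnegative parameters is *$\mathbf U$-deterministic* if, at each input $\mathbf u$, every $+$-node that depends on $\mathbf U$ has at most one nonzero child.

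**Proposition 1.** *A $\mathbf U$-deterministic AC with $s$ nodes yields at most $s^{|\mathbf E_1|}$ distinct scores.*

*Proof.* Fix $\mathbf u$ and descend from the root, following all children of $*$-nodes and the nonzero child of $+$-nodes. Stop at indicators and at nodes that do not depend on $\mathbf U$. Under any further evidence, the circuit value is the product of the stopping nodes. By decomposability, at most $|\mathbf E_1|$ of them mention $\mathbf E_1$, and the others cancel in $p/q$. Hence the score is determined by naming the stopping node for each variable in $\mathbf E_1$. ∎

In both random settings, all scores are almost surely distinct (Lemma 3). A $\mathbf U$-deterministic AC therefore needs at least $2^{|\mathbf U|}$ nodes for a random circuit, and at least $2^{|\mathbf U|/8}$ for the objective model of a random polytree.

**Isolation.** Consider a binary chain $X\to X_1\to\dots\to X_h=Y$, with $h$ even and a unit parent $U_j$ for each $X_j$. Suppose each of the 16 response functions always has probability at least $1/32$, which is possible with constant $\phi$. Each stage then ignores its parents with probability at least $1/16$. Changing the first $h/2$ unit variables moves the score by at most $(15/16)^{h/2}$. So $2^{h/2}$ units are exponentially close to optimal, whatever the perturbation.

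**Retaining Local Structure.** The next result shows that the perturbation must reach the 0/1 parameters. It adapts a reduction of de Campos (2011).

**Proposition 2.** *Maximizing $\Pr(y_x,y'_{x'}\mid\mathbf u)$ is NP-hard on binary polytree SCMs of bounded in-degree. The reduction works for every choice of exogenous priors in $[1/4,3/4]$.*

*Proof.* Take a Subset Sum instance $a_1,\dots,a_h\le A$, and let $s_j=2^{-a_j/A}$. Put $X_0=X$ and $Y=\neg X_h$, with $x=y=1$. If $U_j=0$, let $X_j=X_{j-1}$. Otherwise let $X_j=C_j\wedge(X_{j-1}\oplus C'_j)$, where the independent coins $C_j$ and $C'_j$ have probabilities $s_j$ and $(1-s_j)/2$.

The score is $S(1-S)/2$, where $S=\prod_{j:U_j=1}s_j$. It equals $1/8$ if the selected numbers sum to $A$, and is at most $1/8-1/(32A^2)$ otherwise. It thus suffices to implement each coin within $1/(256hA^2)$.

A chain of $k$ AND/OR gates on fair bits realizes any multiple of $2^{-k}$ in $[0,1)$. A parity chain on $k$ exogenous bits is within $2^{-k}$ of fair for all the allowed priors. Taking $k=O(\log(2hA))$ completes the reduction. ∎

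## Solving Reverse-MAP using Regret

Our algorithm is efficient when exchanging parts of two good units produces another good unit.

**Definition 2.** An instance is *$K$-stable* if the instantiations of each side can be split into at most $K$ classes such that, for $\mathbf v,\mathbf v'$ in the same class and all $\mathbf z,\mathbf z'$,

$$r(\mathbf v',\mathbf z)\le K\big(r(\mathbf v,\mathbf z)+r(\mathbf v',\mathbf z')\big).$$

As in fractional programming (Dinkelbach 1967), we replace division by a threshold $t>L^*$ and the *slack*

$$f_t=tq-p=q\cdot(t-L)>0.$$

Call $\mathbf v$ and $\mathbf v'$ *$c$-similar* if, for every $\mathbf z$, their values of $q$ are within a factor $c$, and so are their values of $f_t$. A list is a *$c$-net* for a side if every instantiation of the side is $c$-similar to a member of the list.

The following lemma uses a barycentric spanner (Awerbuch and Kleinberg 2008).

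**Lemma 1.** *Let $0<\eta\le1$. A set of pairwise $c$-similar instantiations can be split into $O(c/\eta)^{2D}$ cells of pairwise $(1+\eta)$-similar ones, in time polynomial in its size, $n$ and $c/\eta$.*

*Proof.* Among the messages of the set, choose a basis of their span with maximum volume. It has at most $2D$ members, and by Cramer's rule every message has coefficients in $[-1,1]$. Partition the coefficient vectors by a grid of step $\eta/(2Dc)$.

Fix $\mathbf z$ and $g\in\{q,f_t\}$. Since $g$ is linear in the message, it varies within a cell by at most $\eta/c$ times its maximum on the set. This is at most $\eta$ times its minimum. ∎

**The Algorithm.** Start with $t=2$ and repeat the following round.

1. Build a new list for each side, smaller sides first. A side consisting of one leaf lists all its instantiations. For any other side, the candidates are all combinations of the new lists of its immediate sub-sides. Process them as follows.
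   - Put each candidate in the first cluster whose founder it matches. If there is none, it founds a new cluster.
   - In the first round, a match means that the vectors under $\mathbf e_2$ agree coordinatewise within a factor 2. Later, it means that $q$ and $f_t$ agree within a factor 2 for every $\mathbf z$ in the *previous* list of the opposite side.
   - Apply Lemma 1 to each cluster, with $c=64$ and $\eta=1/(2n)$. Keep one candidate per cell.
2. Form all units obtained by pairing the two lists of an edge. Let $\hat{\mathbf u}$ be the best one, and let $\ell=t-L(\hat{\mathbf u})$.
3. If every other such unit has $t-L>4\ell$, return $\hat{\mathbf u}$. Otherwise replace $t$ by $t-\ell/32$.

**Theorem 2.** *On any structured AC, with any $\mathbf e_1$ and $\mathbf e_2$, a returned unit is optimal. Suppose the instance is $K$-stable, its nonzero entries are at least $\mu$, and all units but one have regret at least $\gamma\in(0,1]$. Then the algorithm halts in time polynomial in $n$, $K$, $\log(2/\mu)$ and $\log(2/\gamma)$.*

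*Proof.* We show by induction that $t>L^*$ and that each round produces 2-nets.

In the first round, $q\le f_2\le2q$, so the members of a cluster are 8-similar. Suppose now that a round has produced 2-nets. Replacing one half of a unit by a 2-similar one changes $t-L=f_t/q$ by a factor of at most 4. Hence

$$t-L^*\le\ell\le16(t-L^*).$$

The update therefore multiplies $t-L^*$ by a factor in $[1/2,31/32]$, and every slack by a factor in $[1/2,1]$. So the old lists are 4-nets at the new threshold. Members of a new cluster agree within a factor 4 on the old opposite list, and hence within $4^3=64$ on every $\mathbf z$.

Lemma 1 thus applies in every round. Similarity is preserved when two instantiations are extended in the same way. By induction on $k$, a side with $k$ nodes receives a $(1+\eta)^k$-net. Since $(1+\eta)^n<2$, the new lists are 2-nets.

*Correctness.* Suppose an optimal unit differs from $\hat{\mathbf u}$ at a variable $U$. Keep its value of $U$, and replace the rest by a 2-similar member of the list opposite to the leaf of $U$. This unit is formed in Step 2, differs from $\hat{\mathbf u}$, and has $t-L\le4\ell$. So the algorithm does not return.

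*Number of rounds.* Once $t-L^*<\gamma/16$, we have $\ell<\gamma$. Then $\hat{\mathbf u}=\mathbf u^*$ and $\ell=t-L^*$, so the test succeeds. There are thus $O(\log(2/\gamma))$ rounds, and $t-L^*\ge\gamma/32$ in all of them.

*Number of clusters.* The *scale* of a positive number is the integer part of its binary logarithm, and zero has a scale of its own. Nonzero message coordinates lie in $[\mu^n,D^{2n}]$. The vectors under $\mathbf e_2$ therefore have $O(n\log(2/\mu))^D$ patterns of scales, which bounds the number of founders in the first round.

In later rounds, no two founders are 2-similar. Let $d=t-L^*$ and $r(\mathbf v)=\min_{\mathbf z}r(\mathbf v,\mathbf z)$. Group the instantiations by class, by pattern, and by the scale of $r(\mathbf v)+d$. Within a group, stability gives

$$r(\mathbf v',\mathbf z)+d\le K\big(r(\mathbf v,\mathbf z)+r(\mathbf v')+d\big)\le3K\big(r(\mathbf v,\mathbf z)+d\big).$$

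Since $f_t=q\cdot(r+d)$, the members of a group are $6K$-similar. By Lemma 1 with $\eta=1$, a group contains $O(K)^{2D}$ founders. All lists, and hence all candidate sets, have polynomial size. ∎

The algorithm needs no knowledge of $K$, $\gamma$ or the classes. To prove Theorem 1, it remains to bound $K$, $\mu$ and $\gamma$ in the two random settings.

## Circuits with Random Parameters

The key observation is that a near-optimal unit must respond to parameter changes almost as the optimal one does. Qualitative versions of this follow from Alexandrov's theorem; see Bolte, Daniilidis, and Lewis (2011). We need a quantitative version that remains useful when the derivatives are exponentially small.

**Lemma 2.** *Let $G$ be the maximum of finitely many analytic functions $f:\mathbb R\to\mathbb R$ with $|f''|\le|f'|\le1$. Let $I$ be a bounded interval, $0<\xi\le1$ and $J\ge3$. For all $\tau\in I$ outside a set of length $O((|I|+\log(2/\xi))/J)$, the function $G$ is differentiable at $\tau$, and every $f$ satisfies*

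$$|f'(\tau)-G'(\tau)|\le6\sqrt{Jr\,\big(|G'(\tau)|+\xi+Jr\big)},\qquad r=G(\tau)-f(\tau).$$

*Proof.* Let $\psi=\operatorname{arsinh}(G'/\xi)$, using right derivatives. Between breakpoints $|\psi'|\le1$, and at breakpoints $\psi$ can only jump up. So $\psi(\tau)+\tau$ is nondecreasing. On $I$ extended by one at each end, it defines a measure of mass $O(|I|+\log(2/\xi))$.

We use the maximal inequality (Rudin 1987, Theorem 7.4): for a measure of mass $V$, the points $\tau$ at which some $[\tau-h,\tau+h]$ has mass above $Jh$ form a set of length $O(V/J)$.

Fix any other $\tau\in I$. Then $G$ is differentiable at $\tau$, and $|\psi(\tau\pm h)-\psi(\tau)|\le Jh$ for $0<h\le1/J$. With $\beta=|G'(\tau)|+\xi$, this gives

$$|G'(\tau\pm h)-G'(\tau)|\le eJ\beta h.$$

On the same range, $|f''|\le e|f'(\tau)|$. Let $\Delta=|f'(\tau)-G'(\tau)|$. Comparing $f\le G$ at the appropriate one of $\tau\pm h$ yields

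$$h\Delta\le r+\tfrac e2(J\beta+\beta+\Delta)h^2.$$

Since $J\ge3$, we get $\Delta\le2r/h+4J\beta h$. Take $h=\sqrt{r/(J(\beta+Jr))}$, or let $h\to0$ if $r=0$. ∎

From now on, $A\lesssim B$ means $A\le\mathrm{poly}(n,\phi,1/\delta)\,B$, and $A\asymp B$ means that both directions hold. Norms are entrywise $\ell_1$. A *basic direction* changes one entry of a random circuit, or moves probability between two response functions of one variable in a random polytree.

**Lemma 3.** *In both random settings there are $\mu,\xi\in(0,1)$, with $1/\mu\lesssim1$ and $\log(1/\xi)\lesssim1$, such that the following hold with probability at least $1-\delta$.*

- *(a) Every parameter is at least $\mu$.*
- *(b) The scores of distinct units differ by at least $\xi$.*
- *(c) For each derivative $\partial$ in a basic direction, each unit $\mathbf u$ and each $R\ge\max(r(\mathbf u),\xi)$,*
$$|\partial L(\mathbf u)-\partial L(\mathbf u^*)|\lesssim\sqrt{R\,(|\partial L(\mathbf u^*)|+R)}.$$
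- *(d) For polytrees, $|\partial L(\mathbf u^*)|\lesssim|L^*-c_0|+\xi$, where $c_0$ is the payoff of $(y',y')$.*

*Proof.* By Fubini's theorem, an event that meets every line in a basic direction in length at most $s$ has probability at most $\phi s$. We allow each part failure probability $\delta/4$. With $m=O(n)$ parameters, (a) holds for $\mu=\delta/(4m\phi)$.

For (b), consider $p(\mathbf u)q(\mathbf u')-p(\mathbf u')q(\mathbf u)$. After clearing the payoff denominators, it is an integer polynomial of degree at most two in each free parameter. To see that it is nonzero, choose a variable $U$ on which the units differ. In a circuit, 0/1 tables can copy a bit that distinguishes them from $U$ to $Y$. In a polytree, deterministic mechanisms can carry this bit to the path from $X$ to $Y$, where it selects between two response types with different payoffs.

Factor the polynomial in its last parameter, and repeat with its leading coefficient until a nonzero integer remains. Except with probability $4m\phi\eta$, each parameter is at distance at least $\eta$ from its at most two roots. The polynomial then has magnitude at least $\eta^{2m}$. Take $\eta=\delta/(16m\phi D^{2n})$, apply a union bound over pairs of units, and use $q\le D^{2n}$.

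For (c), apply Lemma 2 to the scores of all units along each line, with $J$ a sufficiently large polynomial. In a polytree the scores are affine, with slopes in $[-1,1]$. In a circuit, write the varying entry as $e^\tau$ with $\tau\in[\ln\mu,0]$. A score then has the form

$$f=\frac{A+Be^\tau}{C+Ee^\tau},\qquad0\le A\le C,\quad0\le B\le E.$$

Thus $|f'|\le1/4$ and $f''=f'\cdot(C-Ee^\tau)/(C+Ee^\tau)$, as required. Returning from $\tau$ to $e^\tau$ does not increase lengths, and changes derivatives by a factor of at most $1/\mu$.

For (d), the optimal score $G$ is convex along each line, with values in $[0,1]$ inside the simplex. So $\operatorname{arsinh}((G-c_0)/\xi)$ has total variation $O(\log(2/\xi))$ there. By Markov's inequality, its derivative exceeds $J$ in magnitude on a set of length $O(\log(2/\xi)/J)$. Elsewhere $|G'|\le J(|G-c_0|+\xi)$. ∎

We assume this event for the rest of the paper.

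**Lemma 4.** *Suppose that, for every unit, the derivatives of its score in some fixed basic directions form a matrix $bw^\top$, where $w$ is a probability vector. Let $N=\|b^*\|$. If $R\ge\max(r(\mathbf u),\xi)$, then*

$$\|b-b^*\|\lesssim\sqrt{R(N+R)},\qquad\|w-w^*\|\lesssim\sqrt{R/(N+R)}.$$

*In particular, $\|b\|\lesssim N+R$, and any two such units satisfy $\|b-b'\|\,\|w-w'\|\lesssim R$.*

*Proof.* Let $H=\sqrt{R(N+R)}$. Lemma 3(c) gives $\|bw^\top-b^*w^{*\top}\|\lesssim H$. Summing the columns gives $\|b-b^*\|\lesssim H$, and the triangle inequality then gives $N\|w-w^*\|\lesssim H$. Also $R\|w-w^*\|\le2R\le2H$. Add the last two bounds. ∎

To check stability, take $\mathbf u=(\mathbf v,\mathbf z)$ and $\mathbf u'=(\mathbf v',\mathbf z')$, and let $R=r(\mathbf u)+r(\mathbf u')$. If $R=0$, both units equal $\mathbf u^*$ and there is nothing to prove. So we may assume $R\ge\xi$.

**Theorem 3.** *On the event of Lemma 3, a random circuit is $K$-stable with $K\lesssim1$.*

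*Proof.* We use one class per side. Fix an edge, and let $\mathbf v$ instantiate the side without $Y$. View the table of the endpoint on that side as a matrix $\Theta$ whose rows are the states of the edge. Let $w$ be the tensor product of the other inputs to that node, normalized to sum to one. It is the same under both evidences.

Let $(P,Q)$ be the message of $\mathbf z$, scaled so that $\|Q\|=1$. Then

$$L=P^\top\Theta w/M,\qquad M=Q^\top\Theta w\in[\mu,1].$$

The gradient with respect to $\Theta$ is $bw^\top$, where $b=(P-LQ)/M$. Note that $b^\top\Theta w=0$.

Put $T=b^\top\Theta w'$ and $T'=b'^\top\Theta w$. Then

$$L(\mathbf v',\mathbf z)-L(\mathbf u)=\frac{M(\mathbf v,\mathbf z)}{M(\mathbf v',\mathbf z)}\,T,$$

and symmetrically for $T'$. No score exceeds $L^*$, so $T,T'\le R/\mu$. On the other hand, Lemma 4 gives

$$|T+T'|=|(b-b')^\top\Theta(w-w')|\lesssim R.$$

Hence $|T|,|T'|\lesssim R$, and both $(\mathbf v',\mathbf z)$ and $(\mathbf v,\mathbf z')$ have regret $\lesssim R$. ∎

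## Polytrees with Random Mechanisms

Theorem 3 does not cover the benefit function. The two worlds share their mechanisms, so the resulting circuit has zeros and tied entries that no perturbation of the SCM removes. This is where we need more than one class.

**Theorem 4.** *On the event of Lemma 3, a random polytree is $K$-stable with $K\lesssim1$.*

The regrets of $(\mathbf v',\mathbf z)$ and $(\mathbf v,\mathbf z')$ sum to $R+\chi$, where

$$\chi=L(\mathbf v,\mathbf z)+L(\mathbf v',\mathbf z')-L(\mathbf v',\mathbf z)-L(\mathbf v,\mathbf z').$$

It therefore suffices to bound $|\chi|$. Every ancestor of $Y$ has a unique directed path to $Y$. We call $X=X_0\to\dots\to X_h=Y$ the *main path*.

**Edges at Leaves.** One side has at most $D$ instantiations, and we give each its own class. We classify an instantiation of the other side by the scales of its at most $D$ possible regrets. This satisfies Definition 2 directly, with $O(\log(2/\xi))^D$ classes.

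**Effective Responses.** For a variable outside $\mathbf U\cup\{X\}$, let $w$ be the joint distribution, given $\mathbf u$, of its parents off the main path. Their state and the response function determine an *effective response* $F$. For a variable off the path, $F$ is a state. For $X_j$, it is a map from states of $X_{j-1}$ to states of $X_j$. The distribution of $F$ is $\nu=\Theta w$, where $\Theta$ is column-stochastic with entries at least $\mu$.

Let $b(F)$ be the expected payoff when this response is forced to be $F$, minus the same quantity for a fixed response $F_0$. Take two response functions that differ only at state $k$ of the off-path parents, where they give $F_0$ and $F$. Moving probability from the first to the second has derivative $b(F)w(k)$. So Lemma 4 applies.

**Edges off the Main Path.** For the edge leaving such a variable off the path, $w$ depends only on the upstream side and $b$ only on the downstream side. Hence $|\chi|=|(b-b')^\top\Theta(w-w')|\lesssim R$, with one class per side.

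**Edges on the Main Path.** Write $b_j,\nu_j,N_j$ for the quantities of $X_j$. Given $\mathbf u$, the effective responses along the path are independent. For states $k\ne l$ of $X_j$, define the following.

- $\omega_j(k,l)$ is the probability that $X_j$ is $k$ under $x$ and $l$ under $x'$.
- $\kappa_j(k,l)$ is the probability that the later responses send $k$ to $y$ and $l$ to $y'$.

Both matrices have zero diagonal. Write the payoff as

$$c_0+a\,[Y_x\ne Y_{x'}]+c_1[Y_x=y]+c_2[Y_{x'}=y],$$

and let $c=c_1+c_2$. Let $\rho_j$ be $c_1$ times the distribution of $X_j$ under $x$, plus $c_2$ times its distribution under $x'$. Its entries sum to $c$. Let $\lambda_j(k)=\kappa_j(k,1)-\kappa_j(1,k)$, the probability that $k$ is sent to $y$ minus the probability that state $1$ is. With $\bar\kappa=\kappa+\kappa^\top$,

$$L=c_0+c\Pr(1\text{ is sent to }y)+a\langle\omega_j,\bar\kappa_j\rangle+\rho_j^\top\lambda_j.$$

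Fix the edge leaving $X_i$, where $1\le i<h$. The upstream side determines $\omega_i$ and $\rho_i$, and the downstream side determines the rest. With $\Delta$ denoting the difference between $\mathbf u$ and $\mathbf u'$,

$$|\chi|\lesssim|a|\,\|\Delta\omega_i\|\,\|\Delta\kappa_i\|+\|\Delta\rho_i\|\,\|\Delta\lambda_i\|.\tag{1}$$

Classify upstream instantiations by the scales of $\|\omega_i\|+\xi$ and $\|\rho_i\|+\xi$. Classify downstream ones by those of $\|\kappa_i\|+\xi$ and $\|\lambda_i\|+\xi$. If the two units share a class on either side, then

$$\|\Delta\omega_i\|\,\|\Delta\kappa_i\|\lesssim\|\omega_i\|\,\|\kappa_i\|+\|\omega'_i\|\,\|\kappa'_i\|+\xi,\tag{2}$$

and likewise for $\rho_i,\lambda_i$.

We next relate these quantities to $b_j$. Up to an additive constant,

$$b_j(F)=\sum_k\rho_{j-1}(k)\lambda_j(F(k))+a\sum_{k\ne l}\omega_{j-1}(k,l)\,\bar\kappa_j(F(k),F(l)).$$

Take the mixed second difference in $F(k)$ and $F(l)$, each ranging over two states $m,m'$. It equals $-2a\,(\omega_{j-1}(k,l)+\omega_{j-1}(l,k))\,\bar\kappa_j(m,m')$. These values determine the second sum. After subtracting it, first differences give the entries of $\rho_{j-1}\lambda_j^\top$. That matrix is therefore a fixed linear function of $b_j$, and Lemma 4 gives

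$$\|\rho_{j-1}\lambda_j^\top-\rho^*_{j-1}\lambda_j^{*\top}\|\lesssim\sqrt{R(N_j+R)},\qquad\|\nu_j-\nu_j^*\|\lesssim\sqrt{\frac R{N_j+R}}.\tag{3}$$

Let $S=\Pr(Y_x\ne Y_{x'}\mid\mathbf u)$. Each off-diagonal entry of $\omega_j$ is at least $\mu\|\omega_{j-1}\|$, and $\|\omega_j\|\le\|\omega_{j-1}\|$. Together with the differences above, this shows that for $j\ge1$,

$$S\asymp\|\omega_j\|\,\|\kappa_j\|\asymp\|\omega_{j-1}\|\,\|\kappa_j\|,\qquad\|b_j\|\asymp|a|S+\|\rho_{j-1}\|\,\|\lambda_j\|.\tag{4}$$

We now show that both terms of (1) are $\lesssim R$. Each estimate for $\mathbf u$ also holds for $\mathbf u'$. We call $\epsilon$ *small* if it is below a suitable inverse polynomial, so that otherwise $\epsilon\gtrsim1$.

*The first term, when $a\ne0$.* Let $\epsilon=\sqrt{R/(S^*+R)}$. By (3) and (4), each entry of each $\nu_j$ has relative error $\lesssim\epsilon$ against $\nu_j^*$. The entries of $\omega_i$ and $\kappa_i$ are multilinear in the $\nu_j$, with nonnegative coefficients. If $\epsilon$ is small, they too have relative error $\lesssim\epsilon$, and the term is $\lesssim\epsilon^2S^*\le R$.

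Otherwise $S^*\lesssim R$. Since $\|\omega_0\|=1$ and $\|\lambda_1\|\le\|\kappa_1\|$, (4) gives $\|b_1\|\asymp S$ for every unit. By Lemma 4, $S\lesssim N_1+R\lesssim R$. Now apply (2) and (4).

*The second term, when $c\ne0$.* Let $H=\sqrt{R(N_i+R)}$. Summing the rows in (3) gives $\|\lambda_i-\lambda_i^*\|\lesssim H$. Using (3) again,

$$\|\lambda_i^*\|\,\|\rho_{i-1}-\rho^*_{i-1}\|\lesssim H.$$

Moreover, $\|\rho_{i-1}-\rho^*_{i-1}\|\lesssim\sum_j\|\nu_j-\nu^*_j\|$ and $N_j\gtrsim|a|S^*$. Hence

$$(|a|S^*+R)\,\|\rho_{i-1}-\rho^*_{i-1}\|\lesssim H.$$

Adding these and using (4) gives $\|\rho_{i-1}-\rho^*_{i-1}\|\lesssim H/(N_i+R)$. The bound on $\nu_i$ in (3) extends this estimate to $\rho_i$. The term is thus $\lesssim H^2/(N_i+R)=R$.

*The second term, when $c=0$ and $a\ne0$.* Here $\rho_i(k)=c_1\sum_l(\omega_i(k,l)-\omega_i(l,k))$. As $\lambda_i$ is linear in $\kappa_i$, the second term is at most a constant times the first.

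*The second term, when $c=a=0$.* Let $T=|L^*-c_0|$, which equals $|\rho_j^{*\top}\lambda_j^*|$ for every $j$. By (4) and Lemma 3(d),

$$T\le\|\rho_j^*\|\,\|\lambda_j^*\|\le\|\rho_{j-1}^*\|\,\|\lambda_j^*\|\asymp N_j\lesssim T+\xi.\tag{5}$$

Let $\epsilon=\sqrt{R/(T+R)}$. If $\epsilon$ is not small, then $\|\rho_i\|\,\|\lambda_i\|\lesssim\|b_i\|\lesssim N_i+R\lesssim R$, and (2) applies.

If $\epsilon$ is small, then $T\ge R\ge\xi$, so all quantities in (5) are $\asymp T$. In particular, $\|\rho_j^*\|\asymp\|\rho^*_{j-1}\|$. In (3), take the column where $|\lambda_j^*|$ is largest. It gives a scalar $s_j$ with

$$\|s_j\rho_{j-1}-\rho^*_{j-1}\|\lesssim\epsilon\|\rho^*_{j-1}\|.$$

Applying the transition at $X_j$, with $\|\nu_j-\nu_j^*\|\lesssim\epsilon$, gives $\|s_j\rho_j-\rho_j^*\|\lesssim\epsilon\|\rho_j^*\|$. The same bound holds for $s_{j+1}\rho_j$, so $|s_{j+1}/s_j-1|\lesssim\epsilon$. Also $|s_1-1|\lesssim\epsilon$, because $\rho_0=\rho_0^*\ne0$. Multiplying at most $n$ such factors gives $|s_i-1|\lesssim\epsilon$.

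Thus $\rho_{i-1}$ and $\rho_i$ have relative error $\lesssim\epsilon$ in norm, and by (3) so does $\lambda_i$. The term is $\lesssim\epsilon^2T\le R$. This proves Theorem 4. ∎

Theorem 1 now follows from Theorem 2. Lemma 3 supplies $\mu$ and $\gamma=\xi$, and Theorems 3 and 4 supply $K$. For polytrees, we lower $\mu$ to the smallest nonzero payoff if necessary.

## Conclusion

Local structure plays opposite roles for compilation and for unit selection itself. In the two settings we studied, removing it forces every $\mathbf U$-deterministic circuit to be exponential, yet it makes an NP-hard problem solvable exactly in polynomial time with high probability.

The algorithm is correct on every structured AC, while its smoothed guarantee has two limits. The degree of the polynomial grows with the width, and we have not evaluated the method empirically. The noise is placed on circuit entries or on the mechanisms of a polytree, and we make no claim about perturbing the mechanisms of an arbitrary model of bounded treewidth.
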